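# Fast Incremental Expectation Maximization with a constant step size: a sharp $n^{7/11}$-complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fort, Gach and Moulines proved that Fast Incremental Expectation Maximization (FIEM), run on $n$ examples with a constant step size, finds an $\epsilon$-approximate stationary point in $O(n^{2/3}/\epsilon)$ or $O(\sqrt n/\epsilon^{3/2})$ iterations. We study how far these bounds can be lowered. When the EM mean field has a Lipschitz Jacobian, as it does for likelihood maximization in a natural exponential family under the usual assumptions, the critical step size is of order $n^{-7/11}$. Just below it, a local average of the iterates succeeds with any prescribed probability after $O(\min\{n^{7/11}/\epsilon,\epsilon^{-11/4}\})$ iterations. Above it, and up to order $n^{-1/2}$, we construct a five-dimensional model on which FIEM drives the objective to $+\infty$ and no convex combination of the iterates is nearly stationary. Still larger step sizes fail in mean square on a linear model. For small $\epsilon$, the upper and lower bounds agree up to constants for every value of the Lipschitz constant of the Jacobian, with $\sqrt n$ and $n^{2/3}$ as extreme cases.

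**Keywords:** Incremental Expectation Maximization · Stochastic Approximation · Finite-sum optimization · Lower bounds · Noise-induced drift.

## 1 Introduction

The Expectation Maximization (EM) algorithm (Dempster et al., 1977) minimizes objectives obtained by integrating out latent variables. With $n$ independent examples and a complete likelihood in an exponential family, the objective is

$$F(\theta)=\frac1n\sum_{i=1}^n\mathcal L_i(\theta)+R(\theta),\qquad \mathcal L_i(\theta)=-\log\int e^{\langle s_i,\phi(\theta)\rangle}\,d\pi_i, \tag{1}$$

where $\pi_i$ is a positive measure on the latent space and $s_i$ takes values in $\mathbb R^q$. Each EM iteration needs the posterior mean of $s_i$ for all $n$ examples.

Incremental EM (Neal and Hinton, 1998) and Online EM (Cappé and Moulines, 2009) avoid this pass over the data. Karimi et al. (2019) obtained FIEM by adding the control variate of SAGA (Defazio et al., 2014) to Online EM. They proved an $O(n^{2/3}/\epsilon)$ bound, as Reddi et al. (2016) had done for SAGA. Fort, Gach and Moulines (2021), hereafter FGM, improved the constants, proved the alternative bound $O(\sqrt n/\epsilon^{3/2})$, and proposed the variant opt-FIEM. Both of their bounds use a constant step size.

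This raises the question of whether another constant step size, or another way of terminating, gives $O(\sqrt n/\epsilon)$. A different algorithm, SPIDER-EM, has this rate (Fort, Moulines and Wai, 2020). Oracle lower bounds for finite sums, such as those of Peng et al. (2026) and Zhou (2026), therefore cannot answer the question.

Our first goal is to show that FIEM is faster than was known. We use the Lipschitz constant $\rho$ of the Jacobian of the mean field, which the exponential family structure often bounds for free (Section 2). If $\rho$ and the initial gap $\Delta$ are of order one, then $O(n^{7/11}/\epsilon)$ iterations suffice. The recursion is unchanged, and only its output is averaged (Section 3.2).

Our second and main goal is to show that $7/11$ is the right exponent (Sections 3.3, 3.4 and 4). In our example, one coordinate slides down a slope. This makes the stored statistics stale, and the stale statistics produce noise. A screw-shaped valley converts this noise into an uphill motion that outweighs the descent.

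Several ideas come from the Stochastic Gradient Descent (SGD) literature. Fang et al. (2019) improved the rate of SGD under a Lipschitz Hessian by applying the averaging of Polyak and Juditsky (1992) to a block of iterates. The cancellation in (13) is the one behind implicit gradient transport (Arnold et al., 2019; Cutkosky and Mehta, 2020). Drori and Shamir (2020) proved lower bounds in which noise compensates for the descent along a constant slope. Noise-driven rotation appears in Filliger and Reimann (2007) and Li et al. (2022). Following the latter and Katzenberger (1991), we track a function that the gradient flow nearly preserves. The difficulty specific to FIEM is that the path generates its own noise, and the exponent comes from this feedback.

**Notations.** $|\cdot|$ is the Euclidean norm, and $a\wedge b$, $a\vee b$ are the minimum and maximum. A failure probability $\beta\in(0,1/2)$ is fixed throughout. Unless stated otherwise, $c$ and $C$ are small and large positive constants that depend only on $\beta$ and on $L,L_V,v_{\min},v_{\max}$ below. They may change from line to line.

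## 2 FIEM for finite-sum optimization

### 2.1 The mean field

Let $\bar s_i(\theta)$ be the mean of $s_i$ under the probability proportional to $e^{\langle s_i,\phi(\theta)\rangle}d\pi_i$, and let $\bar s=n^{-1}\sum_i\bar s_i$. Set

$$T(s)=\operatorname*{argmin}_{\theta\in\Theta}\{R(\theta)-\langle s,\phi(\theta)\rangle\},\qquad h(s)=\bar s\circ T(s)-s,\qquad V=F\circ T .$$

A point $s$ is $\epsilon$-approximate stationary if $|h(s)|^2\le\epsilon$.

**A1.** The set $\Theta$ is convex, the $\mathcal L_i$ are finite, the $\bar s_i$ exist, and $T$ is uniquely defined on $\mathbb R^q$. The maps $\phi,R,T,F$ are $C^1$, and $\nabla F=\nabla R-\dot\phi^T\bar s$. The Jacobian $B$ of $\phi\circ T$ is symmetric positive definite.

Under A1, $\nabla V=-Bh$ (FGM, Proposition 1).

**A2.** The spectrum of $B$ lies in $[v_{\min},v_{\max}]\subset(0,\infty)$. Each $\bar s_i\circ T$ is $L$-Lipschitz, and $\nabla V$ is $L_V$-Lipschitz. The initial point satisfies $V(x_0)-\inf V\le\Delta$.

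These are the assumptions of FGM, with a bounded gap and one Lipschitz constant for all examples. We add one parameter.

**A3.** The Jacobian of $h$ is $\rho$-Lipschitz. The value $\rho=\infty$ is allowed and means that nothing is assumed.

**Proposition 1.** *Assume A1 and A2 with $\Theta=\mathbb R^q$ and $\phi(\theta)=\theta$. If $R$ is the log-Laplace transform of a positive measure, then A3 holds with $\rho\le C$.*

This covers the case where $R$ is the log-partition function of the complete model, with or without a ridge penalty. The proof is in Section 5.1.

### 2.2 The algorithm

Let $I_k,J_k$, $k\geq1$, be independent and uniform on $\{1,\dots,n\}$. Let $t(k,i)$ be the largest $j\le k$ with $I_{j+1}=i$, or $0$ if there is none. FIEM stores $\bar s_i\circ T(x_{t(k,i)})$ for every $i$. With step size $\gamma$, its iterates (denoted $\widehat S^k$ in FGM) satisfy

$$x_{k+1}=x_k+\gamma h(x_k)+\gamma\xi_{k+1}, \tag{2}$$

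where

$$\xi_{k+1}=\zeta_{k,J_{k+1}}-\frac1n\sum_i\zeta_{k,i},\qquad \zeta_{k,i}=\bar s_i\circ T(x_k)-\bar s_i\circ T(x_{t(k,i)}).$$

The full average $\bar s\circ T(x_k)$ cancels in (2), so an iteration costs two posterior means. The noise $\xi_{k+1}$ is centered given $\mathcal G_k=\sigma(I_1,J_1,\dots,I_k,J_k,I_{k+1})$.

## 3 Nonasymptotic upper and lower bounds

The critical step size is

$$\gamma_\star(N)=N^{-1/2}\wedge\Big(N^{-2/3}\vee(\rho^2\Delta N^7)^{-1/11}\Big).$$

### 3.1 A general result

We begin with a deterministic inequality, valid for any perturbations in (2). Given $\delta\in(0,1/4]$, set $m_*=\lfloor\delta/(2(L+1)\gamma)\rfloor$. For an integer $m\geq m_*$, set $\bar m_k=m\wedge(m_*+\delta k)$. Starting from $\bar x_0=x_0$ and $Z_0=0$, define

$$d_k=\frac{x_k-\bar x_k}{\bar m_k},\qquad \bar x_{k+1}=\bar x_k+d_k,\qquad Z_{k+1}=\Big(1-\frac1{\bar m_k}\Big)Z_k+\gamma\xi_{k+1}.$$

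**Theorem 2.** *Assume A1–A3, and take $m=m_*$ if $\rho=\infty$. There is a constant $\delta$ such that, for $\gamma\le c$, every sequence satisfying (2) and every $K$,*

$$\sum_{k\le K}|d_k|^2\le C\Big(\gamma\Delta+\sum_{k\le K}\frac{|Z_k|^2}{\bar m_k^2}+\rho^2\gamma^2\sum_{k\le K}|Z_k|^4\Big). \tag{3}$$

*The last term can be omitted when $m=m_*$.*

The proof is in Section 5.2.1. Its idea is that a moving average of the path follows the mean field with much less noise than the path itself, provided $h$ is nearly affine over the averaging window. We choose the window with hindsight and shorten it where the path moves quickly. The quartic term pays for these shortenings.

### 3.2 An averaged random stopping rule for a $n^{7/11}$-complexity

**Theorem 3** (application of Theorem 2). *Assume A1–A3. Run FIEM for $K$ iterations with $N^{-1}\le\gamma\le c\,\gamma_\star(N)$, where $N=n\wedge K$. Set $m=m_*\vee\lceil C_*\gamma^2N^2\rceil$ for a suitable constant $C_*$. Draw $\kappa$ uniformly from $\{0,\dots,K-m\}$, independently of the path. With probability at least $1-\beta$,*

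$$\Big|h\Big(\frac1m\sum_{l=0}^{m-1}x_{\kappa+l}\Big)\Big|^2\le\frac{C\Delta}{\gamma K}.$$

The proof is in Section 5.2.2. When $\rho$ and $\Delta$ are of order one, it suffices to take

$$K=O\big(n^{7/11}\epsilon^{-1}\wedge\epsilon^{-11/4}\big).$$

As in FGM, this count excludes the initial pass over the data.

When $\rho=\infty$, we get $K=O(n^{2/3}\epsilon^{-1}\wedge\epsilon^{-3})$. The bound $\sqrt n\,\epsilon^{-3/2}$ improves on $n^{2/3}\epsilon^{-1}$ only for $\epsilon>n^{-1/3}$, and there it exceeds $\epsilon^{-3}$. The rate $\epsilon^{-3}$ is also that of SGD when the variance grows quadratically with the distance from the initial point (Fazla et al., 2026; Wu, 2026).

### 3.3 Divergence above the critical step size

Let $\mathcal M(n,\rho,\Delta)$ be the class of models and initial points satisfying A1–A3 with $L=L_V=v_{\max}=2$ and $v_{\min}=1/2$.

**Theorem 4.** *Let $Cn^{-2/3}\le\gamma\le cn^{-1/2}$ and $\Delta>0$. There is a model in $\mathcal M(n,\rho,\Delta)$, with $q=5$ and $\rho^2\Delta\le C\gamma^{-11}n^{-7}$, on which the following hold with probability at least $1-\beta$:*

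1. *$|h(s)|^2\geq c\Delta/(\gamma n)$ for every $s$ in the convex hull of $\{x_k:k\geq0\}$;*
2. *$V(x_k)-V(x_0)\geq\Delta(ck/n-1)$ for every $k\geq0$.*

*For one value $\Delta=\Delta_0$, of order $\gamma^{-5}n^{-3}$, the model can be taken to be an unpenalized maximum likelihood problem with $T(s)=s$.*

The model is described in Section 4 and analyzed in Section 5.2.3. The first statement covers every termination rule and every averaging scheme, even those that inspect the whole path and evaluate $h$ for free.

### 3.4 The complexity with a constant step size

The other step sizes are handled by one-dimensional linear Gaussian models, for which $\rho=0$.

**Proposition 5.**

1. *Let $\gamma\le cn^{-1/2}$ and $K\geq n\vee\gamma^{-1}$. On some model in $\mathcal M(n,0,\Delta)$, with probability at least $1-\beta$, $|h|^2\geq\Delta/(8\gamma K)$ on the convex hull of $x_0,\dots,x_K$.*
2. *Fix $c_0\in(0,1]$, and let the constants depend on $c_0$. For $n\geq C$ and $c_0n^{-1/2}\le\gamma\le1$, there is a linear model with $L\le C$, $L_V\le1$, $B=1$ and gap $\Delta$ such that $\mathbb E|h(\sum_{k\le K}p_kx_k)|^2\geq c\gamma\Delta$. This holds for every $K$ and all convex weights $(p_k)$ independent of the path.*

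**Corollary 6.** *There is a constant $c_0$ such that the following holds for $n\geq C$, $\rho\in[0,\infty]$ and $\epsilon\le c\Delta/\sqrt n$. Set $K_\star=\Delta/(\gamma_\star(n)\epsilon)$.*

1. *With a suitable $\gamma\le c_0n^{-1/2}$ and $K=\lceil CK_\star\rceil$, the output of Theorem 3 is $\epsilon$-approximate stationary with probability at least $1-\beta$, on every model in $\mathcal M(n,\rho,\Delta)$.*
2. *For every $\gamma\le c_0n^{-1/2}$ and $K\le cK_\star$, there is a model in $\mathcal M(n,\rho,\Delta)$ on which, with probability at least $1-\beta$, no convex combination of $x_0,\dots,x_K$ is $\epsilon$-approximate stationary. The same holds for opt-FIEM.*

The proofs are in Sections 5.2.4 and 5.2.5. There are three regimes:

| $\rho^2\Delta$ | $K_\star$ |
|---|---|
| at most $n^{-3/2}$ | $\sqrt n\,\Delta/\epsilon$ |
| between $n^{-3/2}$ and $n^{1/3}$ | $(\rho^2\Delta)^{1/11}\,n^{7/11}\,\Delta/\epsilon$ |
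| at least $n^{1/3}$ | $n^{2/3}\,\Delta/\epsilon$ |

The lower bounds have three limitations. First, they concern constant step sizes. Second, for $\gamma>c_0n^{-1/2}$, Proposition 5 proves failure in mean square, which is the criterion of FGM, but not in probability. Third, for general $(\rho,\Delta)$ the hard model uses a smooth penalty, as (1) allows. For unpenalized problems with gap at most one, the last sentence of Theorem 4 applies once $\gamma\geq Cn^{-3/5}$, and the proof of Corollary 6 gives the lower bound $cn^{3/5}/\epsilon$ for $\epsilon\le c/n$. This still excludes $\sqrt n/\epsilon$, but we do not determine the exponent on that subclass.

## 4 An example on which FIEM climbs

In this section and in Section 5.2.3, $C$ and $O(\cdot)$ involve absolute constants, and $C_\Lambda$ depends only on $\Lambda$.

### 4.1 Description

We will choose a large absolute constant $\Lambda$, and then a small $\eta$ depending on $\Lambda$ and $\beta$. Set

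$$\ell=\frac{\Lambda}{\gamma^2n},\qquad g=\frac{\ell}{\gamma n},\qquad \mu=\frac{\gamma\ell^2}{\eta^2}.$$

The range of $\gamma$ in Theorem 4 is defined by $\mu\le\eta$ and $\gamma^2n\le\eta^2$. In this range $n\geq\eta^{-12}$, and

$$\gamma^2\ell^2=\gamma\mu\eta^2=\frac{\Lambda\ell}n,\qquad \ell\geq\eta^{-2},\qquad g\le\mu,\qquad \gamma\ell\le\eta,\qquad \gamma\mu\geq\frac2n. \tag{4}$$

Write $x=(z,w,y)\in\mathbb R\times\mathbb R\times\mathbb R^3$ and start from $x_0=0$. The potential is

$$G(x)=\Psi(w-z)+\mu\,U(w,y).$$

**The slope.** Let $f(t)=(1+e^t)^{-g}$ and $\Psi(t)=-\log\mathbb Ef(t+2\Lambda\ell+\sqrt8\,\mathsf N)$, with $\mathsf N$ standard Gaussian. We have $0\le-f'\le gf$ and $|f''|+|f'''|\le Cgf$. With Jensen's inequality, this gives

$$\Psi\geq0,\qquad 0\le\Psi'\le g,\qquad |\Psi''|+|\Psi'''|\le Cg,\qquad \Psi(0)\le\Delta_0:=C\Lambda g\ell .$$

Since $\log f$ is 1-Lipschitz and $gf(t)+f'(t)\le ge^{-t}f(t)$, we also have $1-\Psi'(t)/g\le Ce^{-t-2\Lambda\ell}$. Hence

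$$|\nabla G|\geq|\partial_zG|=\Psi'(w-z)\geq g/2\quad\text{on }\mathcal H=\{w-z\geq-\Lambda\ell\}. \tag{5}$$

**The valley.** Let $\Omega$ be the antisymmetric $3\times3$ matrix with $\Omega_{21}=\Omega_{32}=\Omega_{13}=1$. It annihilates $\mathbf e=(1,1,1)^T/\sqrt3$. Let $P_0$ be the symmetric matrix with entries $\Omega_{ij}(i-j)/(i+j)$, and set

$$A(w)=e^{w\Omega}\operatorname{diag}(1,2,3)\,e^{-w\Omega},\qquad P(w)=e^{w\Omega}P_0\,e^{-w\Omega}.$$

Computing the entries at $w=0$ and conjugating gives, for all $w$,

$$PA+AP=-A',\qquad \mathbf e^TP\mathbf e=\frac23\Big(\frac13+\frac15-\frac12\Big)=\frac1{45}. \tag{6}$$

Define

$$\varphi=\tfrac12y^T(A(w)-2I)y\;e^{-|y|^2/16},\qquad U=|y|^2-\mu^{-1}\log(1-\mu\varphi).$$

The second and third derivatives of $U$ are bounded, and the third ones decay exponentially in $|y|$. Since $|\langle y,\nabla_y\varphi\rangle|\le|y|^2$, for small $\mu$,

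$$\langle y,\nabla_yU\rangle\geq|y|^2/2,\qquad |\nabla U|\le C|y|,\qquad |\partial_wU|\le C|y|^2. \tag{7}$$

In particular $G\geq0$, $G(0)\le\Delta_0$, and the second and third derivatives of $G$ are bounded by $C\mu$.

**A nearly conserved function.** Let $W(w,y)=w+\frac12y^TP(w)y\,e^{-|y|^2}$. The function $W-w$ and its first three derivatives are bounded. Near $y=0$,

$$\langle\nabla W,\nabla U\rangle=\tfrac12y^T(A'+PA+AP)y+O(|y|^4).$$

By (6), we therefore have everywhere

$$|\langle\nabla W,\nabla U\rangle|\le C|y|^4,\qquad \nabla^2W[\xi,\xi]=(\xi^y)^TP(w)\xi^y+O(|y||\xi|^2), \tag{8}$$

where superscripts denote components. Thus the relaxation of $y$ hardly changes $W$, whereas noise along $\mathbf e$ increases $W$ on average, whatever the value of $w$.

### 4.2 The latent variable models

Let $\varepsilon_i=1/4$ for $\lfloor n/2\rfloor$ indices, $\varepsilon_i=-1/4$ for as many others, and $\varepsilon_i=0$ for any remaining index. Define symmetric matrices $\Gamma_i$, whose average is $I$, by

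$$\Gamma_i(z,w,y)=(z+\varepsilon_i\langle\mathbf e,y\rangle,\ w,\ y+\varepsilon_iz\,\mathbf e).$$

**An unpenalized model.** There is a bounded function $\tilde\varphi$ whose convolution with $\mathcal N(0,4I)$ is $\varphi$. Indeed, $\varphi$ is a trigonometric polynomial in $w$. Its Fourier transform in $y$ is a polynomial times $e^{-4|u|^2}$, which remains integrable after division by $e^{-2|u|^2}$.

Example $i$ has independent latent vectors $X^1,X^2,X^3\sim\mathcal N(\theta,4I)$ and $X^4\sim\mathcal N(\Sigma_i^{1/2}\theta,I)$ in $\mathbb R^5$, where $\Sigma_i=\Gamma_i-\frac34I\succeq0$. Its observation is a Bernoulli variable with parameter $f_1(X^1)f_2(X^2)f_3(X^3)$, where

$$f_1=f(w-z+2\Lambda\ell),\qquad f_2=e^{-\mu|y|^2/(1-8\mu)},\qquad f_3=\tfrac12\big(1-\mu\tilde\varphi(w,y)\big).$$

Suppose that all observations equal one. Each likelihood is then proportional to $e^{-G(\theta)}$. The sufficient statistic is $\frac14(X^1+X^2+X^3)+\Sigma_i^{1/2}X^4$, and the log-partition function is $\frac12\theta^T\Gamma_i\theta$. Up to additive constants, $R=|\theta|^2/2$ and $\mathcal L_i=G-\frac12\theta^T\Gamma_i\theta$. Therefore

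$$T(x)=x,\qquad V=G,\qquad h=-\nabla G,\qquad \bar s_i\circ T(x)=\Gamma_ix-\nabla G(x). \tag{9}$$

This model lies in $\mathcal M(n,C\mu,\Delta_0)$. Since $\mu$ is of order $\gamma^{-3}n^{-2}$ and $\Delta_0$ is of order $\gamma^{-5}n^{-3}$, the product $\rho^2\Delta_0$ is of order $\gamma^{-11}n^{-7}$.

**A penalized model with any gap.** For $r>0$, let $G_r(x)=r^2G(x/r)$. We may assume $\|\nabla^2G_r\|\le1/2$. Take $\phi(\theta)=\theta$, the Gaussian losses $\mathcal L_i=-\frac12\theta^T\Gamma_i\theta$, and for $R$ the convex conjugate of $|x|^2/2-G_r(x)$. Then

$$T(x)=x-\nabla G_r(x),\qquad V=G_r-\tfrac12|\nabla G_r|^2,\qquad h=-\nabla G_r,\qquad \bar s_i\circ T=\Gamma_iT. \tag{10}$$

Because $G_r\geq0$, we have $|\nabla G_r|^2\le G_r$, so $G_r/2\le V\le G_r$. The Hessian of $V$ is $(I-\nabla^2G)\nabla^2G-\nabla^3G[\nabla G]$ evaluated at $x/r$. It is $O(\mu)$, since $\nabla G=2\mu(0,0,y)+O(\mu)$ and $\nabla^3U$ decays in $y$.

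This model lies in $\mathcal M(n,C\mu/r,r^2\Delta_0)$, and $x_k/r$ does not depend on $r$. It therefore suffices to analyze (9), and (10) with $r=1$.

## 5 Proof

### 5.1 Proof of Proposition 1

Let $A$ be a finite log-Laplace transform on $\mathbb R^q$ with $\nabla^2A\preceq aI$. Under any tilt of the underlying measure, the centered variable $X$ satisfies $\log\mathbb Ee^{\langle u,X\rangle}\le a|u|^2/2$. Hence $\mathbb E|\langle u,X\rangle|^3\le Ca^{3/2}|u|^3$, and Hölder's inequality gives $\|\nabla^3A\|\le Ca^{3/2}$.

Since $R$ is convex, $T$ is the inverse of $\nabla R$. Thus $\nabla^2R\circ T=B^{-1}$ and $\|\nabla^2\mathcal L_i\|\le L/v_{\min}$. The previous bound applies to $R$ and to each $-\mathcal L_i$. The Jacobian of $h$ is $-n^{-1}\sum_i(\nabla^2\mathcal L_i\circ T)(\nabla^2R\circ T)^{-1}-I$, and both factors in each term are bounded and Lipschitz. ∎

### 5.2 Proofs of Section 3

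#### 5.2.1 Proof of Theorem 2

Take $\gamma$ small enough that $m_*\geq2$. Call a real sequence $(m_k)$ a *window sequence* if $m_*\le m_k\le\bar m_k$ and $|m_{k+1}-m_k|\le\delta$. For a nonnegative sequence $f$, define $A=\mathcal Af$ by

$$A_0=0,\qquad A_{k+1}=\Big(1-\frac1{2m_k}\Big)A_k+\frac{f_k}{2m_k}.$$

Since $\delta\le1/4$,

$$m_{k+1}A_{k+1}\le\Big(m_k-\frac14\Big)A_k+f_k,\qquad \frac{A_{k+1}}{m_{k+1}}\le\Big(1-\frac1{4m_k}\Big)\frac{A_k}{m_k}+\frac{f_k}{m_k^2}.$$

Jensen's inequality and summation give

$$(\mathcal Af)^2\le\mathcal A(f^2),\qquad \sum_k(\mathcal Af)_k\le4\sum_kf_k,\qquad \sum_k\frac{(\mathcal Af)_k}{m_k^2}\le4\sum_k\frac{f_k}{m_k^2}. \tag{11}$$

Let $\varpi_k=\prod_{j<k}(1-\frac1{2m_j})$. The same computation gives $\sum_k\varpi_k\le4m_*$. By induction,

$$|q_{k+1}|\le\Big(1-\frac1{m_k}\Big)|q_k|+f_k\ \text{ for all }k\quad\Longrightarrow\quad\frac{|q_k|}{m_k}\le\varpi_k\frac{|q_0|}{m_*}+4(\mathcal Af)_k. \tag{12}$$

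**Step 1. Choice of the windows.** Given a window sequence, set $\tilde x_0=x_0$ and, for $k\le K$,

$$u_k=x_k-\tilde x_k,\qquad v_k=u_k/m_k,\qquad \tilde x_{k+1}=\tilde x_k+v_k.$$

Put $u_k=0$ for $k>K$, and define

$$Q=\mathcal A(|u|^2),\qquad \mathcal E=\sum_{k\le K}\big(|v_k|^2+\gamma^2|h(\tilde x_k)|^2\big),\qquad \mathcal Z=\sum_{k\le K}\frac{|Z_k|^2}{m_k^2}.$$

If $m=m_*$, take $m_k\equiv m_*$. Otherwise let $\lambda_j=m_*\vee\frac{\delta}{\gamma\rho\sqrt{Q_j}}\in[m_*,\infty]$, and consider the equations

$$m_k=\bar m_k\wedge\min_{j\le K}(\lambda_j+\delta|k-j|).$$

The right side is a window sequence, and it is a continuous function of $(m_0,\dots,m_K)$. These vectors range over a compact convex set, so Brouwer's theorem gives a solution for $k\le K$. The same formula extends it to $k>K$.

In both cases, for each $k\le K$, either $m_k=m_*$ or $\gamma\rho\sqrt{Q_k}\le\delta/m_k$.

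**Step 2. Descent along the average.** Set

$$q_k=u_k-\gamma m_kh(\tilde x_k)-Z_k,\qquad b_k=h(x_k)-h(\tilde x_k)-m_k\big(h(\tilde x_{k+1})-h(\tilde x_k)\big).$$

Substitution in (2) gives, for $k<K$,

$$q_{k+1}=\Big(1-\frac1{m_k}\Big)q_k+\gamma b_k-\gamma(m_{k+1}-m_k)h(\tilde x_{k+1})+\Big(\frac1{\bar m_k}-\frac1{m_k}\Big)Z_k. \tag{13}$$

The first-order terms in $b_k$ cancel, so $|b_k|\le\rho|u_k|^2$. Also $|b_k|\le2(L+1)|u_k|$. Thus $(\mathcal A|b|)_k$ is at most both $\rho Q_k$ and $2(L+1)\sqrt{Q_k}$. By Step 1, $\gamma(\mathcal A|b|)_k\le\delta\sqrt{Q_k}/m_k$.

Now (11) and (12) yield, with an absolute constant,

$$\sum_{k\le K}\frac{|q_k|^2}{m_k^2}\le C\big(m_*\gamma^2|h(x_0)|^2+\delta^2\mathcal E+\mathcal Z\big).$$

Here $m_*\gamma\le1$ and $|h(x_0)|^2\le2L_V\Delta/v_{\min}^2$.

On the other hand, $v_k=\gamma h(\tilde x_k)+r_k$ with $r_k=(q_k+Z_k)/m_k$. Since $\nabla V=-Bh$,

$$V(\tilde x_{k+1})-V(\tilde x_k)\le-\gamma(v_{\min}-L_V\gamma)|h(\tilde x_k)|^2+v_{\max}|h(\tilde x_k)||r_k|+L_V|r_k|^2.$$

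Summing and using Young's inequality gives $\mathcal E\le C(\gamma\Delta+\sum_{k\le K}|r_k|^2)$, with $C$ independent of $\delta$. We fix $\delta$ small enough to absorb $\delta^2\mathcal E$, and obtain

$$\mathcal E\le C(\gamma\Delta+\mathcal Z). \tag{14}$$

**Step 3. Cost of the short windows.** Let $\mathcal B=\{k\le K:m_k<\bar m_k\}$, which is empty if $m=m_*$. For $k\in\mathcal B$, there is $j\le K$ with $m_k=\lambda_j+\delta|k-j|$. The Lipschitz property forces $m_j=\lambda_j$, so $\rho^2\gamma^2Q_j\geq\delta^2/m_j^2$.

For every integer $l\in[j,j+m_j]$,

$$\tfrac34m_j\le m_l\le\tfrac54m_j,\qquad Q_l\geq cQ_j,\qquad m_l+\delta|k-l|\le2m_k.$$

There are at least $m_j$ such integers, and therefore

$$\frac1{m_k^4}\le C\rho^2\gamma^2\sum_{l\geq0}\frac{Q_l}{m_l^2}\cdot\frac{m_l^3}{(m_l+\delta|k-l|)^4}.$$

The sum over $k$ of the last fraction is at most $C$. By (11), $\sum_{k\in\mathcal B}m_k^{-4}\le C\rho^2\gamma^2\mathcal E$. The Cauchy–Schwarz inequality gives

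$$\mathcal Z\le\sum_{k\le K}\frac{|Z_k|^2}{\bar m_k^2}+\Big(C\rho^2\gamma^2\mathcal E\sum_{k\le K}|Z_k|^4\Big)^{1/2}.$$

With (14), this bounds $\mathcal E$ by the right side of (3).

Finally,

$$\tilde x_{k+1}-\bar x_{k+1}=\Big(1-\frac1{\bar m_k}\Big)(\tilde x_k-\bar x_k)+\Big(1-\frac{m_k}{\bar m_k}\Big)v_k.$$

Applying (11) and (12) to the window sequence $(\bar m_k)$ gives $\sum_{k\le K}|\tilde x_k-\bar x_k|^2/\bar m_k^2\le64\mathcal E$. The bound $|d_k|\le|v_k|+|\tilde x_k-\bar x_k|/\bar m_k$ concludes the proof. ∎

#### 5.2.2 Proof of Theorem 3

We choose $C_*$, then a constant $M$, then the constant $c$ of the statement. For small $c$, we have $m\le N/2$, and $m=m_*$ whenever $\gamma\le cN^{-2/3}$. Consequently,

$$m>m_*\quad\Longrightarrow\quad m\le2C_*\gamma^2N^2\ \text{ and }\ \rho^2\Delta\gamma^{11}N^7\le c^{11}. \tag{15}$$

Set $\bar D=M\gamma\Delta$. Let $\sigma$ be the first $k$ with $\sum_{j\le k}|d_j|^2>\bar D$, and let $D=\mathbb E\sum_{j\le\sigma\wedge K}|d_j|^2$, which is finite. Put $d_k'=d_k1_{k<\sigma}$ and $\xi'_{k+1}=\xi_{k+1}1_{k<\sigma}$, and build $Z'$ from $\xi'$. Then $\sum_j|d'_j|^2\le\bar D$, and $Z'_k=Z_k$ for $k\le\sigma$. Sums over time below stop at $K$. In Steps 1 and 2, $C$ does not depend on $C_*$ or $M$.

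**Step 1. The noise in terms of the path.** With $t=t(k,J_{k+1})$, we have $x_k-x_t=\bar m_kd_k-\bar m_td_t+\sum_{t\le j<k}d_j$. Hence $|\zeta_{k,J_{k+1}}|^21_{k<\sigma}\le3L^2(a_k+b_k)$, where

$$a_k=\Big|\sum_{t\le j<k}d_j'\Big|^2,\qquad b_k=\bar m_k^2\big(|d'_k|^2+|d'_t|^2\big).$$

Two applications of the Cauchy–Schwarz inequality give

$$a_k\le4N\sum_{j<k}e^{\frac{k-j}{4N}}|d'_j|^21_{t\le j},\qquad a_k^2\le16N^2\bar D\sum_{j<k}e^{\frac{k-j}{2N}}|d'_j|^21_{t\le j}.$$

The event $\{t\le j\}$ means that $J_{k+1}\notin\{I_{j+2},\dots,I_{k+1}\}$. It is independent of $d'_j$ and has probability $(1-1/n)^{k-j}$. Since $\sum_{l\le K}e^{l/(2N)}(1-1/n)^l\le CN$,

$$\mathbb E\sum_ka_k\le CN^2D,\qquad \mathbb E\sum_ka_k^2\le CN^3\bar DD.$$

There are at most $Cm$ indices with $\bar m_k<m$. For these, $\bar m_k\geq\delta k$ and $a_k\le k\sum_j|d'_j|^2$. Thus $\mathbb E\sum_ka_k/\bar m_k\le C(N^2/m+m)D$.

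For $j\geq1$, let $\nu_j$ be the number of $k$ with $t(k,J_{k+1})=j$. It is independent of $d'_j$. It is dominated by a binomial variable with success probability $1/n$ and a geometric number of trials of mean $n$, so $\mathbb E\nu_j^2\le3$. As $d_0=0$, we have $\sum_kb_k/\bar m_k^2\le\sum_{j\geq1}(1+\nu_j)|d'_j|^2$. Hence

$$\mathbb E\sum_k\frac{b_k}{\bar m_k}\le CmD,\qquad \mathbb E\Big(\sum_kb_k\Big)^2\le Cm^4\bar DD.$$

**Step 2. Bound on $D$.** We have $\mathbb E|Z'_{k+1}|^2\le(1-1/\bar m_k)\mathbb E|Z'_k|^2+\gamma^2\mathbb E|\xi'_{k+1}|^2$. Dividing by $\bar m_{k+1}\geq\bar m_k$ and summing,

$$\sum_k\frac{\mathbb E|Z'_k|^2}{\bar m_k^2}\le\gamma^2\sum_k\frac{\mathbb E|\xi'_{k+1}|^2}{\bar m_k}\le\frac{C\gamma^2N^2}mD\le\frac C{C_*}D.$$

Lemma 8(2) and Young's convolution inequality give

$$\begin{aligned}\sum_k\mathbb E|Z'_k|^4&\le C\gamma^4\,\mathbb E\sum_k\Big(\sum_{l<k}(1-\tfrac1m)^{k-1-l}(a_l+b_l)\Big)^2\\&\le C\gamma^4\,\mathbb E\Big[m^2\sum_ka_k^2+m\Big(\sum_kb_k\Big)^2\Big]\le C\gamma^4m^2N^3\bar DD.\end{aligned}$$

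Apply Theorem 2 to each path with horizon $\sigma\wedge K$. By (15),

$$D\le C\gamma\Delta+\big(C/C_*+CC_*^2Mc^{11}\big)D.$$

Take $C_*=4C$, $M=4C/\beta$, and $c$ so small that the bracket is at most $1/2$. Then $D\le2C\gamma\Delta$, and $\mathbb P(\sigma\le K)\le D/\bar D\le\beta/2$.

**Step 3. The output.** Let $\hat x_k=m^{-1}\sum_{l<m}x_{k+l}$ and $S_k=m^{-1}\sum_{l<m}|x_{k+l}-x_k|^2$. Summing (2) over the block and expanding $h$ at $\hat x_k$,

$$|h(\hat x_k)|\le\frac{|x_{k+m}-x_k|}{\gamma m}+\frac1m\Big|\sum_{l<m}\xi_{k+l+1}\Big|+\Big(\rho S_k\wedge(L+1)\sqrt{S_k}\Big).$$

On $\{\sigma>K\}$, we have $\sum_{k\le K-m}|x_{k+l}-x_k|^2\le9m^2\bar D$ for each $l\le m$. Step 1 gives $\sum_k\mathbb E|\xi'_{k+1}|^2\le CN^2\bar D$. Therefore

$$\mathbb E\big[|h(\hat x_\kappa)|1_{\sigma>K}\big]\le\frac C\gamma\sqrt{\frac{\bar D}K}\,\Big[1+\frac{\gamma N}{\sqrt m}+\Big(\gamma\rho m^2\sqrt{\bar D/K}\wedge\gamma m\Big)\Big].$$

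The bracket is bounded. Indeed $\gamma m\le1$ if $m=m_*$, and otherwise $\gamma^2\rho^2m^4\bar D/K\le C$ by (15). Markov's inequality concludes the proof. ∎

#### 5.2.3 Proof of Theorem 4

We show that, with probability at least $1-\beta$,

$$w_k-z_k\geq\ell(k/n-\Lambda)\qquad\text{for all }k\geq0. \tag{16}$$

This suffices. The half-space $\mathcal H$ is convex and $g^2=g\ell/(\gamma n)$, so (5) gives the first statement. Integrating (5) gives $V(x_k)\geq\Psi(w_k-z_k)/2\geq g\ell k/(4n)$, hence the second.

**Step 1. The noise.** Fix $k$, write $t=t(k,i)$, and define

$$\mathsf a_i=\frac{k-t}n,\quad \mathsf b_i=\frac{\gamma}{\eta\ell}\Big|\sum_{t<j\le k}\xi_j^z\Big|,\quad \mathsf y=\frac{|y_k|}\eta,\quad \mathsf y_i=\frac{|y_t|}\eta,\quad \mathsf w_i=\Big(\frac{|w_k-w_t|}\ell\Big)^{1/2}.$$

Let $\omega_i=\frac\gamma\ell\sum_{t\le j<k}\Psi'(w_j-z_j)$, so that $0\le\omega_i\le\mathsf a_i$. Let $\mathsf r_i=1+\mathsf b_i+\mathsf y+\mathsf y_i$.

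In both (9) and (10), $\bar s_i\circ T(x)=\Gamma_ix+O(|\nabla G(x)|)$, and $|\nabla G|\le C(\eta+|y|)$. Since $\ell\geq1$,

$$\frac{\zeta^z_{k,i}}\ell=\omega_i+O(\eta\mathsf r_i),\qquad \frac{\zeta^y_{k,i}}\ell=\varepsilon_i\omega_i\mathbf e+O(\eta\mathsf r_i),\qquad \frac{|\zeta^w_{k,i}|}\ell\le\mathsf w_i^2+C\eta\mathsf r_i. \tag{17}$$

**Step 2. Moments.** For $p\in\{8,16\}$, let $\mathsf v_k^1,\dots,\mathsf v_k^5$ be the averages over $i$ of $\mathsf a_i^p,\mathsf b_i^p,\mathsf y^p,\mathsf y_i^p,\mathsf w_i^p$, in this order. We claim that

$$\mathbb E[\mathsf v^j_{k+1}\mid\mathcal G_k]\le(1-\vartheta_j)\mathsf v_k^j+C_\Lambda\vartheta_j\Big(1+\sum_{j'<j}\mathsf v_k^{j'}+\eta\sum_{j'\le5}\mathsf v_k^{j'}\Big), \tag{18}$$

where $\vartheta_3=\gamma\mu/4\geq1/(2n)$ and $\vartheta_j=1/(2n)$ otherwise.

By (17), the conditional means of $|\xi^z_{k+1}/\ell|^p$, $|\xi^y_{k+1}/\ell|^p$ and $|\eta\xi^w_{k+1}/\ell|^{p/2}$ are at most $C(1+\mathsf v^1_k+\eta\sum_j\mathsf v_k^j)$. Each of $\mathsf a_i,\mathsf b_i,\mathsf w_i$ is reset to zero when $I_{k+2}=i$. This contributes a factor $1-\frac1n$, and $(1-\frac1n)(1+\frac1{2n})\le1-\frac1{2n}$. We now use Lemma 7 with $\vartheta=\vartheta_j$.

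- For $j=1$, the increment is the constant $1/n$.
- For $j=2$, the increment is $\gamma\xi^z_{k+1}/(\eta\ell)$, and $\gamma\sqrt n\le\eta$.
- For $j=3$, (7) gives $|y-\gamma\mu\nabla_yU|^2\le(1-2\vartheta_3)|y|^2$. The centered increment is $\gamma\xi^y_{k+1}/\eta=2\sqrt{\vartheta_3}\,\xi^y_{k+1}/\ell$.
- For $j=4$, the conditional mean equals $(1-\frac1n)\mathsf v_k^4+\frac1n\mathbb E[\mathsf v^3_{k+1}\mid\mathcal G_k]$, so the case $j=3$ applies.
- For $j=5$, use the exponent $p/2$. The drift of $w/\ell$ is at most $(1+C\Lambda\mathsf y^2)/n$ in absolute value, by (4) and (7). Its centered increment is $\gamma\xi^w_{k+1}/\ell$.

This proves (18). Take $C_\Lambda\geq1$ in (18), set $\mathsf c_j=(12C_\Lambda)^j$, and assume $\eta\sum_j\mathsf c_j\le1$. If $u\geq1$ and $\mathsf v^j\le u\mathsf c_j$ for all $j$, the right side of (18) is at most $(1-\frac1{4n})u\mathsf c_j$. This right side is affine and nondecreasing in $\mathsf v$, so the bound can be iterated. With $\Phi_k^{(p)}=1+\sum_j\mathsf v^j_k/\mathsf c_j$, we obtain

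$$\mathbb E[\Phi^{(p)}_{k+l}\mid\mathcal G_k]\le6+5e^{-l/(4n)}\Phi_k^{(p)},\qquad \Phi_0^{(p)}=1. \tag{19}$$

Write $\Phi_k=\Phi_k^{(8)}$. By Jensen's inequality, $\mathbb E\Phi_k^2\le C_\Lambda\mathbb E\Phi_k^{(16)}\le C_\Lambda$.

**Step 3. Time averages.** Fix $j<10n$. By (19),

$$\Phi_{j+10n(l+1)}\le6+\tfrac12\Phi_{j+10nl}+\chi_{l+1},$$

where the $\chi_l$ are martingale differences with variance at most $C_\Lambda$. Hence

$$\sum_{l=0}^{l'}\Phi_{j+10nl}\le2\Phi_j+12l'+2\sum_{l=1}^{l'}\chi_l.$$

Divide by $l'+1$, apply Lemma 8(1), and sum over $j$. This gives

$$\mathbb E\sup_{k\geq0}\frac1{k+n}\sum_{j<k}\Phi_j\le C_\Lambda. \tag{20}$$

**Step 4. The drift.** Let $\Xi_k=W(w_k,y_k)-z_k$. Write $\mathbb E_k$ for the expectation given $\mathcal G_k$, and $\xi=\xi_{k+1}$. A third-order Taylor expansion at $x_k$ gives

$$\begin{aligned}\mathbb E_k[\Xi_{k+1}-\Xi_k]\geq{}&-\gamma\Psi'\,(1+\partial_wW)-\gamma\mu\langle\nabla W,\nabla U\rangle+\frac{\gamma^2}2\mathbb E_k\nabla^2W[\xi,\xi]\\&-C\gamma^2|\nabla G|^2-C\gamma^3\mathbb E_k|\xi-\nabla G|^3.\end{aligned}$$

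The first term is at least $-C_1\ell/n$, with $C_1$ absolute. By (4) and (8), the second is at least $-C\Lambda\eta^2\mathsf y^4\ell/n$. By (6), (8) and (17),

$$\ell^{-2}\,\mathbb E_k\nabla^2W[\xi,\xi]\geq\tfrac1{45}\operatorname{Var}_i(\varepsilon_i\omega_i)-C_\Lambda\eta\Phi_k,$$

where $\operatorname{Var}_i$ is the variance for a uniform index. The last two terms are at least $-C_\Lambda\eta\gamma^2\ell^2\Phi_k$, because $\gamma\ell\le\eta$ and $|\nabla G|\le C\eta(1+\mathsf y)$. Altogether,

$$\mathbb E_k[\Xi_{k+1}-\Xi_k]\geq\frac\ell n\Big(\frac\Lambda{90}\operatorname{Var}_i(\varepsilon_i\omega_i)-C_1-C_\Lambda\eta\Phi_k\Big). \tag{21}$$

Let $\tau$ be the exit time from $\mathcal H$, and suppose that $n/4\le k<\tau$. At most $\lceil n/4\rceil$ indices have $\mathsf a_i<1/4$, since one stored statistic is refreshed per iteration. By (5), each sign of $\varepsilon_i$ is then carried by at least $n/5$ indices with $\omega_i\geq1/8$. Hence $\operatorname{Var}_i(\varepsilon_i\omega_i)\geq c_1:=\frac25\cdot32^{-2}$. We fix $\Lambda=90(C_1+2)/c_1$.

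Let $M_k$ be the martingale part of $\Xi_k$. Summing (21) gives, for $k\le\tau$,

$$\Xi_k\geq\ell\Big(\frac{2k}n-\frac{C_1+2}2\Big)-\Big(C_\Lambda\eta\frac\ell n\sum_{j<k}\Phi_j+|M_k|\Big).$$

Since $W$ is Lipschitz, the increments of $M$ have variance at most $C_\Lambda\gamma^2\ell^2\le C_\Lambda\eta^2\ell^2/n$. By (20), Lemma 8(1) and Markov's inequality, the last bracket is at most $\ell(1+k/n)$ for all $k$, with probability at least $1-C_\Lambda\eta$.

Choose $\eta$ so small that $C_\Lambda\eta\le\beta$ and $|W-w|\le\ell$. On the event above, for $k\le\tau$,

$$w_k-z_k\geq\ell(k/n-C_1/2-3)\geq\ell(k/n-\Lambda).$$

This forces $\tau=\infty$ and proves (16). ∎

#### 5.2.4 Proof of Proposition 5

Take $\phi(\theta)=\theta\in\mathbb R$, $R=\theta^2/2$ and $\mathcal L_i=-\alpha_i\theta^2/2$, where the $\alpha_i\geq0$ have mean $1-\mu$. Then $T(s)=s$, $\bar s_i(s)=\alpha_is$, $h(s)=-\mu s$ and $V(s)=\mu s^2/2$. Start at $x_0=\sqrt{2\Delta/\mu}$. With $\varrho=1-\gamma\mu$,

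$$x_k=\varrho^kx_0+\gamma\sum_{l=1}^k\varrho^{k-l}\xi_l. \tag{22}$$

**Proof of 1.** Take $\mu=1/(4\gamma K)$ and all $\alpha_i$ equal. Let $S=\max_{k\le K}\mathbb Ex_k^2$ and $D_k=n^{-1}\sum_i\mathbb E(x_k-x_{t(k,i)})^2$, so that $\mathbb E\xi_{k+1}^2\le D_k$. Lemma 7 gives

$$D_{k+1}\le\Big(1-\frac1{2n}+C\gamma^2\Big)D_k+Cn\gamma^2\mu^2S,$$

and hence $D_k\le C(n\gamma\mu)^2S$ for $k\le K$.

Since $\varrho^K\geq3/4$ and $K\geq n$, the martingale $\varrho^{-k}x_k$ has variance at most $C\gamma^2nS$ at time $K$. For small $\gamma^2n$, this implies $S\le2x_0^2$. By Doob's inequality, $x_k\geq x_0/2$ for all $k\le K$ with probability at least $1-\beta$. On $[x_0/2,\infty)$ we have $|h|^2\geq\mu\Delta/2$.

**Proof of 2.** Take $\mu=\gamma/4$ and $L_0=8(2+c_0^{-2})$. Let $\alpha_i$ be constant on $\lfloor n/L_0\rfloor$ indices and zero elsewhere. Then $L\le2L_0$ and $n^{-1}\sum_i\alpha_i^2\geq L_0/2$. At least half of the $\zeta_{k,i}$ vanish, so their variance is at least half their second moment. Thus

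$$\sigma_{k+1}^2:=\mathbb E\xi_{k+1}^2\geq\frac{L_0}4\min_i\mathbb E(x_k-x_{t(k,i)})^2.$$

Given the whole sequence $(I_j)$, the time $t(k,i)$ is deterministic and the $\xi_l$ remain martingale differences. For $1\le l\le k$, the event $\{t(k,i)<l\}$ is independent of $\xi_l$ and has probability $(1-1/n)^{k-l+1}$. Set $\varsigma=\varrho^2(1-1/n)$ and $S_k=\gamma^2\sum_{l\le k}\varsigma^{k-l}\sigma_l^2$. By (22),

$$\sigma_{k+1}^2\geq\frac{L_0}8\Big(S_k+(1-\varrho^k)^2(1-1/n)^kx_0^2\Big).$$

Since $S_{k+1}=\varsigma S_k+\gamma^2\sigma_{k+1}^2$ and $\varsigma\geq1-(\frac12+c_0^{-2})\gamma^2$, we get $S_{k+1}\geq(1+\gamma^2)S_k$. With $k_0=\lceil\gamma^{-2}\rceil$, we also get $S_{k+1}\geq S_k+c\gamma^2x_0^2$ for $k_0\le k<2k_0$. Therefore $S_{2k_0}\geq cx_0^2$ and

$$\sum_{l>2k_0}\sigma_l^{-2}\le\frac C{\gamma^2x_0^2}.$$

Condition on the weights. Let $\hat x=\sum_kp_kx_k$ and $w_l=\sum_{k\geq l}p_k\varrho^{k-l}$. Then $\mathbb E\hat x^2=w_0^2x_0^2+\gamma^2\sum_{l\geq1}w_l^2\sigma_l^2$, and $w_l\le Cw_0$ for $l\le2k_0$. By the Cauchy–Schwarz inequality,

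$$1=w_0+(1-\varrho)\sum_{l\geq1}w_l\le Cw_0+\gamma^2\sum_{l>2k_0}w_l\le\frac C{x_0}(\mathbb E\hat x^2)^{1/2}.$$

Thus $\mathbb E|h(\hat x)|^2\geq c\mu^2x_0^2\geq c\gamma\Delta$. ∎

#### 5.2.5 Proof of Corollary 6

Take $c_0$ small enough for Theorem 4 and Proposition 5(1). The first statement is Theorem 3 with $\gamma=c\gamma_\star(n)$, since $K_\star\geq n$.

For the second, suppose first that $\gamma\geq C\gamma_\star(n)$. As $\gamma\le n^{-1/2}$, this implies $\gamma\geq Cn^{-2/3}$ and $\rho^2\Delta\geq C^{11}\gamma^{-11}n^{-7}$. The model of Theorem 4 is then in $\mathcal M(n,\rho,\Delta)$, and its lower bound on $|h|^2$ exceeds $\epsilon$. If $\gamma<C\gamma_\star(n)$, apply Proposition 5(1) with the horizon $\lfloor\Delta/(9\gamma\epsilon)\rfloor$, which is at least $n\vee\gamma^{-1}\vee K$.

The opt-FIEM algorithm multiplies the control variate by $\lambda=\sum_i\langle a_i,b_i\rangle/\sum_i|b_i|^2$, where $(a_i)$ and $(b_i)$ are the current and stored statistics, centered over $i$. Append to the hard model a coordinate $\theta'$, started at $0$. Add $-H\varepsilon_i\theta'$ to $\mathcal L_i$ and $\theta'^2/2$ to $R$. The model remains in $\mathcal M(n,\rho,\Delta)$ for every $H$.

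The last coordinates of $a_i$ and $b_i$ both equal $H\varepsilon_i$. Fix the sequence of indices and let $H\to\infty$. By induction on $k$, $\lambda=1+O(H^{-2})$, the new coordinate of the iterate is $O(H^{-1})$, and the other coordinates converge to those of FIEM. There are finitely many index sequences up to time $K$, and the inequality $|h|^2>\epsilon$ is strict on a compact convex hull. It therefore persists for large $H$. ∎

#### 5.2.6 Auxiliary results

**Lemma 7.** *For $p\geq2$, $\vartheta\in(0,1]$, vectors $a,b$ and a centered random vector $\chi$,*

$$\mathbb E|a+b+\chi|^p\le(1+\vartheta)|a|^p+C_p\vartheta\big(|b/\vartheta|^p+\mathbb E|\chi/\sqrt\vartheta|^p\big).$$

*Proof.* Let $a'=a+b$. Taylor's formula gives $\mathbb E|a'+\chi|^p\le|a'|^p+C_p(|a'|^{p-2}\mathbb E|\chi|^2+\mathbb E|\chi|^p)$. By Young's inequality, this is at most $(1+\vartheta/3)|a'|^p+C_p\vartheta^{1-p/2}\mathbb E|\chi|^p$. By convexity, $|a'|^p\le(1+\vartheta/3)|a|^p+C_p\vartheta^{1-p}|b|^p$. ∎

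**Lemma 8.** *The following hold with absolute constants.*

1. *If $M_0=0$ and the martingale $M$ has increments of variance at most $\sigma^2$, then $\mathbb E\sup_k|M_k|^2/(k+k_0)^2\le C\sigma^2/k_0$ for every integer $k_0\geq1$.*
2. *If the random vector $X_l$ is $\mathcal G_{l+1}$-measurable for each $l$, then $\mathbb E|\sum_l(X_l-\mathbb E[X_l\mid\mathcal G_l])|^4\le C\,\mathbb E(\sum_l|X_l|^2)^2$.*

*Proof.* For the first statement, apply Doob's inequality up to each time $2^jk_0$ and sum over $j$. The second combines two classical bounds. For Hilbert-valued martingale differences, $\mathbb E|\sum_l\chi_l|^4\le81\,\mathbb E(\sum_l|\chi_l|^2)^2$ (Burkholder, 1988). For nonnegative variables, $\mathbb E(\sum_l\mathbb E[Y_l\mid\mathcal G_l])^2\le4\,\mathbb E(\sum_lY_l)^2$, which is the dual form of Doob's inequality. ∎
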